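# Sharp bounds on the number of linearizations for nonlinear inverse problems under Hanke's cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the forward operator of a nonlinear ill-posed problem in Hilbert spaces must be linearized when the noise level is $\delta$. The operator is assumed to satisfy Hanke's cone condition with a known bound on the constant, and the initial guess to be close to the solution. We give a parameter rule for a Gauss–Newton method which meets the discrepancy principle within $(2+o(1))\log(1/\delta)/\log\log(1/\delta)$ steps, without any source condition. Under a Hölder source condition of order $\nu>0$, and with at least $2\nu$ inner Tikhonov iterations, the same rule gives the order optimal error within $\log\log(1/\delta)/\log q+O(1)$ steps, where $q=\min\{(4\nu+1)/(2\nu+1),(1+\sqrt5)/2\}$. Up to the terms $o(1)$ and $O(1)$, both counts are optimal in the worst case among all deterministic algorithms that evaluate the operator and its first derivative. In particular, the optimal order of convergence on this class saturates at the golden ratio.

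**Keywords:** nonlinear inverse problems; Gauss–Newton method; discrepancy principle; superlinear convergence; lower complexity bounds

**AMS Subject Classifications:** 65J15; 65J20; 65Y20

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces and let $F:D(F)\subseteq X\to Y$ be Fréchet differentiable. Our subject is the ill-posed equation
$$F(x)=y. \tag{1.1}$$
A solution $x^\dagger$ is to be approximated from an initial guess $x_0$ and data $y^\delta$ with
$$\|y^\delta-y\|\le\delta, \tag{1.2}$$
where $\delta>0$ is known. Newton type methods are used for this task because they need few evaluations of $F$ and $F'$. We ask how few are possible.

Jin [9] analysed the evolution equation
$$\frac{dx}{dt}=-\big(\alpha(t)I+F'(x)^*F'(x)\big)^{-1}\big(F'(x)^*(F(x)-y^\delta)+\alpha(t)(x-x_0)\big) \tag{1.3}$$
for parameters $\alpha(t)$ that decay at most exponentially. The hypothesis on $F$ there is that
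$$\|(F'(x)-F'(z))w\|\le K_0\|x-z\|\,\|F'(z)w\|+K_1\|F'(z)(x-z)\|\,\|w\| \tag{1.4}$$
for all $w\in X$ and all $x,z$ in a ball $B_R(x^\dagger)\subset D(F)$. It is pointed out in [9] that the Euler scheme for (1.3) is Bakushinskii's method [2], while other schemes lead to other methods. One would like to know how fast $\alpha$ can really be decreased, and whether some other scheme is faster.

We work under (1.4), with $K_0>0$, $K_1\ge0$ and $K:=K_0+K_1$, and we scale $Y$ so that $\|F'(x^\dagger)\|\le1$. Lemma 2.1 shows that (1.4) is locally equivalent to Hanke's cone condition [7]
$$\|F(x)-F(z)-F'(z)(x-z)\|\le c\,\|x-z\|\,\|F(x)-F(z)\|. \tag{1.5}$$

To define the method, fix $\tau>1$, $L>0$ and an integer $m\ge1$, and put $\tau_0=(1+\tau)/2$. For $0<\alpha\le\infty$ let
$$r_\alpha(\lambda)=(1+\lambda/\alpha)^{-m},\qquad g_\alpha(\lambda)=(1-r_\alpha(\lambda))/\lambda .$$
Given $x_k$, set $T_k=F'(x_k)$, $A_k=T_k^*T_k$, $\rho_k=\max\{\|F(x_k)-y^\delta\|,\tau\delta\}$ and
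$$x_{k,\alpha}=x_0+g_\alpha(A_k)T_k^*\big(y^\delta-F(x_k)+T_k(x_k-x_0)\big). \tag{1.6}$$
Let $\alpha_k$ be the largest $\alpha\in[L^2\rho_k^2,\infty]$ such that
$$\|y^\delta-F(x_k)-T_k(x_{k,\alpha}-x_k)\|\le\tau_0\delta+L\rho_k\|x_{k,\alpha}-x_k\|, \tag{1.7}$$
and let $\alpha_k=L^2\rho_k^2$ if there is no such $\alpha$. The next iterate is $x_{k+1}=x_{k,\alpha_k}$. For $m=1$ this is an Euler step of length one for (1.3). For $m>1$ the linearized equation is treated by $m$ Tikhonov iterations, as in [11].

Let $k_\delta$ be the first index with $\|F(x_{k_\delta})-y^\delta\|\le\tau\delta$. We return
$$x^\delta:=x_{N_\delta},\qquad N_\delta:=k_\delta+m .$$
The rule (1.7) involves only the current linearization, so the method evaluates the pair $(F,F')$ exactly $N_\delta$ times. This is the cost that we count. We do not count the work spent on the linear subproblems.

The analysis is local. We assume
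$$L\ge\max\{C_1K,1/R\},\qquad L\|x_0-x^\dagger\|\le\eta:=\frac1{12C_1^2}, \tag{1.8}$$
where $C_1$ is the constant of Lemma 2.2 and depends only on $\tau$ and $m$. Under (1.4) and (1.8) we prove that
$$N_\delta\le(2+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad\text{as }\delta\to0. \tag{1.9}$$
Suppose in addition that
$$x_0-x^\dagger=\big(F'(x^\dagger)^*F'(x^\dagger)\big)^\nu\omega,\qquad\|\omega\|\le M, \tag{1.10}$$
with $0<\nu\le m/2$. Then the error has the optimal order $\delta^{2\nu/(2\nu+1)}$, and
$$N_\delta\le\frac{\log\log(1/\delta)}{\log q}+O(1), \tag{1.11}$$
where
$$q=\min\Big\{\frac{4\nu+1}{2\nu+1},\,q_*\Big\},\qquad q_*=\begin{cases}(1+\sqrt5)/2,&K_1>0,\\ 1+1/\sqrt2,&K_1=0.\end{cases} \tag{1.12}$$
The method uses neither $\nu$ nor $M$.

We then show that, in the worst case, no deterministic algorithm based on evaluations of $F$ and $F'$ improves (1.9) or (1.11), apart from the terms $o(1)$ and $O(1)$. Thus the Euler scheme with the rule (1.7) is optimal when $\nu\le1/2$. Moreover, no source condition (1.10) restores quadratic convergence. If $K_1>0$, the optimal order is the golden ratio for every $\nu\ge(1+\sqrt5)/4$. The case $K_1=0$ corresponds to the older hypothesis that $F'(x)$ is obtained from $F'(z)$ by a left factor $I+O(\|x-z\|)$, which was relaxed in [9]. By (1.12), the two hypotheses lead to different complexities.

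The standard analyses of (1.6) assume that $\alpha_k/\alpha_{k+1}$ is bounded [2,3,11,13]. The inexact Newton methods of [7,10,17] choose the parameter from the linearized residual, with a tolerance proportional to the current residual. The best bounds on the stopping index that we know of under such nonlinearity conditions are $O(\log(1/\delta))$; see [13,14], and [8] for a recent result under Hölder stability. Superlinear convergence is classical when there is an error bound [19], or an approximate inverse with a known loss of derivatives [15]. Neither is assumed here. Lower complexity bounds are known for nonlinear systems with Lipschitz Jacobian, see [20] and the work discussed there, and doubly logarithmic ones for strongly convex minimization [1]. They do not concern the classes defined by (1.4) and (1.10).

Several ingredients have antecedents. Tolerances that are small relative to the residual come from [6], and a parameter proportional to the squared residual from [19]. Taking a further step after the discrepancy level is reached appears in [12]. Passing from square summable contraction factors to a superlinear rate is familiar from quasi-Newton methods [18]. Our lower bounds use the resisting oracle technique of [16].

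Section 2 estimates one step of the method. Sections 3 and 4 prove (1.9) and (1.11), together with convergence and its rate. Section 5 contains the lower bounds, and Section 6 applies the results to the identification of a diffusion coefficient. Throughout we write $T=F'(x^\dagger)$, $A=T^*T$ and $e_k=x_k-x^\dagger$.

## 2. Estimates on a single step

Put $\mathcal R(x,z)=F(x)-F(z)-F'(z)(x-z)$. Integrating (1.4) along a segment gives
$$\|\mathcal R(x,z)\|\le\tfrac12K\|x-z\|\,\|F'(z)(x-z)\|,\qquad x,z\in B_R(x^\dagger). \tag{2.1}$$
If $K\|x-z\|\le1$, it follows that
$$\tfrac12\|F'(z)(x-z)\|\le\|F(x)-F(z)\|\le\tfrac32\|F'(z)(x-z)\|. \tag{2.2}$$
Hence (1.4) implies (1.5) on a small ball. The converse also holds.

**Lemma 2.1** *If (1.5) holds on $B_{3R}(x^\dagger)$ and $cR\le1/16$, then (1.4) holds on $B_R(x^\dagger)$ with $K_0=K_1=8c$.*

*Proof* On $B_{3R}(x^\dagger)$ we have $c\|x-z\|\le1/2$, and so $\|\mathcal R(x,z)\|\le2c\|x-z\|\|F'(z)(x-z)\|$. Let $x\ne z$ lie in $B_R(x^\dagger)$, and put $h=x-z$ and $\Delta=F'(x)-F'(z)$. By homogeneity we may assume $\|w\|=\|h\|$. The identity
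$$\Delta w=\mathcal R(x+w,z)-\mathcal R(x,z)-\mathcal R(x+w,x)$$
gives
$$\|\Delta w\|\le2c\|h\|\big(3\|F'(z)h\|+3\|F'(z)w\|+\|\Delta w\|\big).$$
Since $2c\|h\|\le1/4$, the claim follows. ∎

It will be essential to compare the iterates with approximate solutions $z$ as well as with $x^\dagger$. For $s>0$ define
$$\mathcal V_k(s)=\{v\in X:\|A_k^{i/2}v\|\le s^i,\ i=0,\dots,2m-1\},\qquad W_k(s,z)=\sup_{v\in\mathcal V_k(s)}\langle z-x_0,v\rangle .$$
The function $W_k(\cdot,z)$ is nondecreasing and is bounded by $\|z-x_0\|$.

Let $Q_s$ be the spectral projection of $A_k$ for $[0,s^2]$. We have $\lambda^{i/2}r_\alpha(\lambda)\le\alpha^{i/2}$ for $0\le i\le2m$. Hence, for $\alpha\le s^2$, the operators $Q_s$, $r_\alpha(A_k)$ and $\alpha^{-1/2}r_\alpha(A_k)T_k^*$ map unit vectors into $\mathcal V_k(s)$. With $\xi=z-x_0$ this gives
$$\max\big\{\|Q_s\xi\|,\ \|r_\alpha(A_k)\xi\|,\ \alpha^{-1/2}\|T_kr_\alpha(A_k)\xi\|\big\}\le W_k(s,z),\qquad \alpha\le s^2. \tag{2.3}$$
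Also $1-r_\alpha(\lambda)\le\min\{1,m\lambda/\alpha\}$, so that $\|g_\alpha(A_k)T_k^*\|\le\sqrt{m/\alpha}$.

**Lemma 2.2** *There is a constant $C_1\ge6$, depending only on $\tau$ and $m$, with the following property. Let (1.4) hold and let $L\ge C_1K$. Let $x_k,z\in B_R(x^\dagger)$ satisfy $L\|x_k-z\|\le1$ and $\gamma:=\|F(z)-y\|\le\rho_k$. Then*
$$\|F'(z)v\|\le3s\qquad\text{for } s\ge L\rho_k,\ v\in\mathcal V_k(s), \tag{2.4}$$
*and for every $s\ge C_1L\rho_k$*
$$\|x_{k+1}-z\|\le C_1\Big(W_k(s,z)+\frac{\delta+L\rho_k\|x_k-z\|}{s}+\frac{\gamma}{L\rho_k}\Big). \tag{2.5}$$
*If also $x_{k+1}\in B_R(x^\dagger)$ and $L\|x_{k+1}-z\|\le1$, then*
$$\rho_{k+1}\le\max\Big\{\tau\delta,\ C_1\gamma+C_1L\rho_k\big(\|x_k-z\|+\|x_{k+1}-z\|+W_k(L\rho_k,z)\big)\Big\}. \tag{2.6}$$

*Proof* We take $C_1\ge6\tau_0$. Below, $C$ depends only on $\tau$ and $m$, and not on the choice of $C_1$. Write
$$\ell=L\rho_k,\quad\sigma=\sqrt{\alpha_k},\quad h=x_{k+1}-x_k,\quad\varepsilon=\|x_k-z\|,\quad\varepsilon_+=\|x_{k+1}-z\|.$$
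Since $\|F(z)-F(x_k)\|\le\gamma+\delta+\rho_k\le3\rho_k$, (2.2) gives $\|T_k(z-x_k)\|\le6\rho_k$. By (1.4), $\|F'(z)v\|\le2s+6K\rho_k$ for $v\in\mathcal V_k(s)$. This proves (2.4).

Let $d$ and $D=\tau_0\delta+\ell\|h\|$ be the left and right sides of (1.7) at $\alpha=\alpha_k$. Both sides of (1.7) are continuous in $\alpha\in[\ell^2,\infty]$. Therefore
$$\sigma\ge\ell,\qquad d\ge D\ \text{ if }\sigma<\infty,\qquad d\le D\ \text{ if }\sigma>\ell .$$
Put $\zeta=y^\delta-F(x_k)-T_k(z-x_k)$ and $\beta=\gamma+3K\rho_k\varepsilon_+$. From (2.1) and $\varepsilon\le\|h\|+\varepsilon_+$ we obtain
$$\|\zeta\|\le\delta+\gamma+3K\rho_k\varepsilon\le D/\tau_0+\beta. \tag{2.7}$$
Let $b=r_{\alpha_k}(A_k)(z-x_0)$. By (1.6), $x_{k+1}-z=-b+g_{\alpha_k}(A_k)T_k^*\zeta$, and the linearized residual equals $T_kb+r_{\alpha_k}(T_kT_k^*)\zeta$. Thus
$$\varepsilon_+\le\|b\|+\sqrt m\,\|\zeta\|/\sigma,\qquad\big|\,d-\|T_kb\|\,\big|\le\|\zeta\|. \tag{2.8}$$

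Fix $s\ge C_1\ell$ and write $W=W_k(s,z)$. Suppose first that $\sigma\le s$. Then (2.3), (2.7) and (2.8) give $D\le d\le\sigma W+D/\tau_0+\beta$. Hence $\|\zeta\|\le C(\sigma W+\beta)$, and $\varepsilon_+\le C(W+\beta/\ell)$.

Suppose next that $\sigma>s$. Then $d\le D$, and so $\|T_kb\|\le2D+\beta$. Splitting $b$ by $Q_s$ and using (2.3), we find $\|b\|\le W+(2D+\beta)/s$. Hence $\varepsilon_+\le W+C(D+\beta)/s$.

In both cases, since $D\le\tau_0\delta+\ell(\varepsilon+\varepsilon_+)$,
$$\varepsilon_+\le C\Big(W+\frac{\delta+\ell\varepsilon}{s}+\frac\gamma\ell\Big)+C\Big(\frac\ell s+\frac KL\Big)\varepsilon_+ .$$
For large $C_1$ the last term can be absorbed, and (2.5) follows.

To prove (2.6), put $\Gamma=\gamma+\ell(\varepsilon+\varepsilon_++W_k(\ell,z))$. We have $d\le\tau_0\delta+\Gamma$. For $\sigma>\ell$ this follows from $d\le D$. For $\sigma=\ell$ it follows from (2.3), (2.8) and the first inequality in (2.7). Consequently $\|T_kh\|\le\rho_k+d\le2\rho_k+\Gamma$. By (2.1) and $K\|h\|\le2$,
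$$\|F(x_{k+1})-y^\delta\|\le d+\tfrac12K\|h\|(2\rho_k+\Gamma)\le\tau_0\delta+3\Gamma .$$
If the left side exceeds $\tau\delta$, then $(1-\tau_0/\tau)\rho_{k+1}\le3\Gamma$. This gives (2.6) once $C_1\ge3\tau/(\tau-\tau_0)$. ∎

**Lemma 2.3** *Let (1.4) and (1.8) hold. Then all iterates lie in $B_R(x^\dagger)$, and*
$$\|e_k\|\le C_1\|e_0\|,\qquad\rho_{k+1}\le\max\{\tau\delta,\rho_k/2\}. \tag{2.9}$$
*In particular, $k_\delta$ is finite and $\rho_k=\tau\delta$ for all $k\ge k_\delta$.*

*Proof* Suppose that $\|e_k\|\le C_1\|e_0\|$. Then $\|e_k\|<1/L\le R$, so Lemma 2.2 applies with $z=x^\dagger$ and $\gamma=0$. Letting $s\to\infty$ in (2.5) gives $\|e_{k+1}\|\le C_1\|e_0\|$. Now (2.6) gives $\rho_{k+1}\le\max\{\tau\delta,3C_1^2\eta\rho_k\}$. The lemma follows by induction. ∎

We also note that $\|F(x_0)-y^\delta\|\le\delta+1/L$, by (2.2) and (1.8).

## 3. Convergence without source conditions

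Without a source condition, the error may decay arbitrarily slowly. Comparison with $x^\dagger$ therefore gives no uniform improvement of (2.9). Instead, we compare $x_k$ with a point that is almost nearest to $x_0$ among those with a somewhat smaller residual. The squared distance from $x_0$ to such points is a bounded monotone function of the residual level, so it changes little at most levels.

**Theorem 3.1** *Let (1.4) and (1.8) hold. Then $\|F(x^\delta)-y^\delta\|\le\tau\delta$ and*
$$N_\delta\le(2+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad\text{as }\delta\to0,$$
*where $o(1)$ depends only on $\delta$, $\tau$, $m$ and $L$. If $e_0\in\mathcal N(T)^\perp$, then $x^\delta\to x^\dagger$ as $\delta\to0$.*

*Proof* The residual bound is contained in Lemma 2.3. For $t>0$ define
$$\mathcal E(t)=\inf\big\{\|z-x_0\|^2:\ \|z-x_0\|\le\|e_0\|,\ \|F(z)-y\|\le t\big\}.$$
This function is nonincreasing, with values in $[0,\|e_0\|^2]$. By (1.8) and (2.9), every $z$ with $\|z-x_0\|\le\|e_0\|$ lies in $B_R(x^\dagger)$ and satisfies $L\|x_j-z\|\le1$ for all $j$.

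Let $n=k_\delta-1$. We may assume $n\ge C_1$. For $k<n$ we have $\tau\delta<\rho_{k+1}\le\rho_k/2$. Fix $1\le k<n$ and define $\beta_k\ge1/(Ln)$ by
$$\beta_k^2=\mathcal E(\rho_k/n)-\mathcal E(n\rho_{k-1})+(Ln)^{-2}.$$
Choose $z$ in the set defining $\mathcal E(\rho_k/n)$ such that $\|z-x_0\|^2\le\mathcal E(\rho_k/n)+(Ln)^{-2}$, and put $s=nL\rho_{k-1}$.

Let $j\in\{k-1,k\}$, $v\in\mathcal V_j(s)$ and $w=\langle z-x_0,v\rangle$. Since $\|v\|\le1$,
$$\|z-wv-x_0\|^2\le\|z-x_0\|^2-w^2 .$$
By (2.2), (2.4) and (1.8),
$$\|F(z-wv)-y\|\le\rho_k/n+\tfrac92\|e_0\|s\le n\rho_{k-1}.$$
Thus $z-wv$ belongs to the set defining $\mathcal E(n\rho_{k-1})$, which shows that $w^2\le\beta_k^2$. Hence $W_j(s,z)\le\beta_k$ for $j=k-1,k$.

Applying (2.5) with these two indices, we obtain
$$\max\{\|x_k-z\|,\|x_{k+1}-z\|\}\le C_1\Big(\beta_k+\frac3{Ln}\Big)\le4C_1\beta_k .$$
Then (2.6) yields
$$\rho_{k+1}\le10C_1^2L\beta_k\,\rho_k,\qquad1\le k<n. \tag{3.1}$$

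Let $p=1+\lceil2\log_2n\rceil$. If $k+p<n$, then $n\rho_{k+p-1}\le\rho_k/n$. So the intervals $(\rho_k/n,n\rho_{k-1})$ are disjoint when $k$ runs through one residue class modulo $p$. The monotonicity of $\mathcal E$ gives
$$\sum_{k=1}^{n-1}(L\beta_k)^2\le p\eta^2+\frac1n\le p .$$
By (3.1) and the inequality between the arithmetic and geometric means,
$$\frac{\delta}{\delta+1/L}\le\frac{\rho_n}{\rho_1}\le\Big(\frac{100C_1^4\,p}{n-1}\Big)^{(n-1)/2}.$$
Since $p=O(\log n)$, we conclude that
$$(n-1)\big(\log n-O(\log\log n)\big)\le2\log\Big(1+\frac1{L\delta}\Big).$$
This proves the bound on $N_\delta=n+1+m$.

Finally, let $k=N_\delta-1$, so that $\rho_k=\tau\delta$. For small $\delta$ we may use (2.4) and (2.5) with $z=x^\dagger$ and $s=\sqrt\delta$. For every $u\in Y$ they give
$$\|x^\delta-x^\dagger\|\le C_1\big(\|e_0-T^*u\|+3\sqrt\delta\,\|u\|+2\tau\sqrt\delta\big).$$
The range of $T^*$ is dense in $\mathcal N(T)^\perp$, so convergence follows. ∎

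## 4. Rate and order of convergence

The source condition refers to $T$, while the method works with $T_k$. The next lemma measures the resulting loss. We write $W_k(s)=W_k(s,x^\dagger)$.

**Lemma 4.1** *Let (1.4), (1.8) and (1.10) hold with $0<\nu\le m/2$. Then, with $C$ depending only on $\nu$ and $m$,*
$$W_k(s)\le CM\big(s^{2\nu}+K_0\|e_k\|s+K_1\rho_k\big),\qquad s\ge L\rho_k. \tag{4.1}$$

*Proof* Let $v\in\mathcal V_k(s)$. If $\nu\le1/2$, interpolation and (2.4) give $\|A^\nu v\|\le\|Tv\|^{2\nu}\le(3s)^{2\nu}$, which proves (4.1).

Now let $\nu>1/2$, so that $m\ge2$. Put $\Delta=T-T_k$ and $\kappa(s)=K_0\|e_k\|s+4K_1\rho_k$. Let $P_t$ be the spectral projection of $A$ for $[t^2,\infty)$. For $t\ge2s$ let $V=A^{-1}P_t$, defined by the spectral calculus. Then $\|V\|\le t^{-2}$ and $\|TV\|\le t^{-1}$.

By (2.2), both $\|Te_k\|$ and $\|T_ke_k\|$ are at most $4\rho_k$. Using (1.4) with $z=x_k$ and then with $z=x^\dagger$, we get
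$$\|\Delta Q_s\|\le\kappa(s),\qquad\|\Delta V\|\le\frac{\kappa(t)}{t^2}\le\frac{\kappa(s)}{st}.$$
Since $A-A_k=T^*\Delta+\Delta^*T_k$,
$$P_tQ_s=VT^*\Delta Q_s+V\Delta^*T_kQ_s+V(P_tQ_s)A_kQ_s .$$
Each of the first two terms has norm at most $\kappa(s)/t$. The last has norm at most $\|P_tQ_s\|/4$ and can be absorbed, as in the argument of Davis and Kahan [5]. Thus $\|P_tQ_s\|\le3\kappa(s)/t$.

We split the spectrum of $A^{1/2}$, which lies in $[0,1]$, at the points $t_i=2^is$, $i\ge1$. Since $2\nu>1$,
$$\|Q_se_0\|\le M\|A^\nu Q_s\|\le M\Big((2s)^{2\nu}+\sum_{t_i\le1}(2t_i)^{2\nu}\frac{3\kappa(s)}{t_i}\Big)\le CM\big(s^{2\nu}+\kappa(s)\big).$$
This holds for every $s>0$.

For $v\in\mathcal V_k(s)$ and $i\ge0$ we have $\|(Q_{2^{i+1}s}-Q_{2^is})v\|\le2^{-i(2m-1)}$. Therefore
$$W_k(s)\le\|Q_se_0\|+\sum_{i\ge0}2^{-i(2m-1)}\|Q_{2^{i+1}s}e_0\|.$$
As $1<2\nu\le m<2m-1$, the last two estimates imply (4.1). ∎

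The last term in (4.1) is the origin of the golden ratio. It limits the bound on $\|e_{k+1}\|$ to the size $\rho_k$. The next residual is of size $\rho_{k+1}\|e_{k+1}\|$, so the logarithms of the bounds obey the Fibonacci recursion. Section 5 shows that this loss cannot be avoided.

**Theorem 4.2** *Let (1.4), (1.8) and (1.10) hold with $0<\nu\le m/2$, and let $q$ be given by (1.12). There are $C,\delta_0>0$, depending only on $\tau,m,\nu,L$ and $M$, such that for $\delta\le\delta_0$*
$$N_\delta\le\frac{\log\log(1/\delta)}{\log q}+C,\qquad\|x^\delta-x^\dagger\|\le C\delta^{2\nu/(2\nu+1)} .$$

*Proof* Put $\mu=q-1\in(0,1)$. By (1.12),
$$2\nu(1-\mu)\ge\mu,\qquad2\mu^2\le1,\qquad\mu q\le1\ \text{ if }K_1>0. \tag{4.2}$$
Lemmas 2.2 and 4.1 give, for $s\ge C_1L\rho_k$,
$$\|e_{k+1}\|+W_k(L\rho_k)\le C\Big(s^{2\nu}+\|e_k\|s+K_1\rho_k+\frac{\delta+\rho_k\|e_k\|}{s}\Big). \tag{4.3}$$

Let $u_k=\max\{\rho_k,\|e_k\|^{1/\mu}\}$ and suppose that $u_k\le1$. Put $u=\max\{u_k,\delta^{1/q}\}\le1$ and take $s=C_1Lu^{1-\mu^2}$. Up to constants, the four terms in (4.3) are bounded by
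$$u^{2\nu(1-\mu)q},\qquad u^{\mu+1-\mu^2},\qquad K_1u,\qquad u^{\mu q}.$$
By (4.2), each is at most $Cu^{\mu q}$. Hence $\|e_{k+1}\|\le Cu^{\mu q}$, and (2.6) gives $\rho_{k+1}\le Cu^{q}$. So there is $C_2\ge1$ such that
$$u_{k+1}\le C_2\max\{u_k^q,\delta\}\qquad\text{whenever }u_k\le1. \tag{4.4}$$

Put $U_j=C_2^{-1/\mu}\exp(-q^j)$, so that $U_{j+1}=C_2U_j^q$. If $\rho_k\le1$, then (4.3) with $s=C_1L\sqrt{\rho_k}$ gives $\|e_{k+1}\|\le C\rho_k^{\min\{\nu,1/2\}}$. In view of (2.9), there are $k_1$ and $\delta_0$, depending only on the stated parameters, such that $u_{k_1}\le U_0$ for $\delta\le\delta_0$. We decrease $\delta_0$ so that also $(C_2\delta)^q\le\delta\le e^{-1}$. Induction based on (4.4) then gives
$$u_{k_1+j}\le\max\{U_j,C_2\delta\},\qquad j\ge0 .$$
For $j=\lceil\log\log(1/\delta)/\log q\rceil$ we have $U_j\le\delta$, and hence $\rho_{k_1+j}\le C_2\delta$. By (2.9), $k_\delta\le k_1+j+\lceil\log_2C_2\rceil$. This proves the first assertion.

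For $k\ge k_\delta$ we have $\rho_k=\tau\delta$. If $\delta$ is small, we may take $s=\delta^{1/(2\nu+1)}$ in (4.3), which becomes
$$\|e_{k+1}\|\le C\big(s^{2\nu}+s\|e_k\|\big).$$
Applying this $m$ times gives $\|x^\delta-x^\dagger\|\le C(s^{2\nu}+s^m)$. Since $m\ge2\nu$, the second assertion follows. ∎

## 5. Lower bounds

Fix $K_0,R,M>0$ and $K_1\ge0$. For $\nu\ge0$, let $\mathcal P_\nu$ be the class of problems that satisfy (1.4), $\|T\|\le1$ and (1.10). For $\nu=0$ the last condition means only that $\|e_0\|\le M$.

By an *algorithm* we mean a deterministic procedure of the following kind. It receives $x_0$, $y^\delta$, $\delta$ and the parameters of the class. It chooses points $z_1,z_2,\dots$ one after another and receives the pair $(F(z_i),F'(z_i))$ for each. Finally it returns a point of $X$. All its decisions may depend arbitrarily on the information received so far. This covers explicit Runge–Kutta schemes for (1.3), line searches and methods with memory.

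We now construct the difficult problems. Let
$$Z=\bigoplus_{j\ge0}Z_j,\qquad Z_j=\mathbb R^{j+1},\qquad X=Y=\mathbb R\oplus Z,\qquad x_0=0 .$$
Take unit vectors $v_j\in Z_j$, with $v_0$ fixed once and for all, and write $\xi_j=\langle\xi,v_j\rangle$ for $\xi\in Z$. Let $0<\varepsilon\le1$, and let $(a_j)$ and $(\sigma_j)$ be positive sequences decreasing to zero such that
$$\sigma_0\le1,\qquad\sum_{j\ge0}a_j^2\le\varepsilon^2,\qquad\sigma_ja_j\le\varepsilon\sigma_{j-1}a_{j-1}^2\quad(j\ge1). \tag{5.1}$$
Let $S$ act on $Z_j$ as multiplication by $\sigma_j$, and put
$$\xi^\dagger=\sum_{j\ge0}a_jv_j,\qquad G(\xi)=\sum_{j\ge1}\sigma_ja_j\Big(\frac{\xi_{j-1}}{a_{j-1}}\Big)^2v_j .$$
If $G[\cdot,\cdot]$ denotes the associated symmetric bilinear map, then
$$\|G[\xi,\zeta]\|\le\varepsilon\|\xi\|\|S\zeta\|,\qquad G(\xi^\dagger)=S\xi^\dagger-\sigma_0a_0v_0. \tag{5.2}$$
We define $x^\dagger=(t^\dagger,\xi^\dagger)$ and $F=\frac12H\circ\Phi$, where
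$$\Phi(t,\xi)=(t+\varphi(\xi),\xi),\qquad H(s,\xi)=\big(s,\ S\xi+p(s)(\sigma_0a_0v_0-G(\xi))\big).$$
There are two choices of $t^\dagger$, $\varphi$ and $p$.

*Type I.* Here $t^\dagger=0$, $\varphi\equiv0$ and $p\equiv1$.

*Type II.* Here $0<t^\dagger\le1$, and for $j\ge1$ we require in addition
$$a_j\le\varepsilon\sigma_{j-1}a_{j-1}\ \text{ if }K_1>0,\qquad a_j\le\varepsilon\sigma_ja_{j-1}\ \text{ if }K_1=0. \tag{5.3}$$
With the convention $a_{-1}=1$, set
$$c_j=\frac{a_j^2-a_{j+1}^2+a_{j+2}^2-\cdots}{t^\dagger a_{j-1}a_j},\qquad\varphi(\xi)=c_0\xi_0+\sum_{j\ge1}c_j\xi_{j-1}\xi_j,$$
$$\lambda=1+\frac{\|\xi^\dagger\|^2}{(t^\dagger)^2},\qquad p(s)=1-\frac{s-t^\dagger-\varphi(\xi^\dagger)}{\lambda t^\dagger}.$$

For both types,
$$y=F(x^\dagger)=\tfrac12\big(t^\dagger+\varphi(\xi^\dagger),\,2\sigma_0a_0v_0\big).$$
Neither $y$ nor $p$ depends on $v_1,v_2,\dots$.

**Lemma 5.1** *There is $\varepsilon_0>0$, depending only on $K_0,K_1,R$ and $t^\dagger$, such that for $\varepsilon\le\varepsilon_0$ the following holds. The map $F$ is an injective polynomial of degree at most four and satisfies (1.4). The operator $T$ is compact, and $\|T\|\le1$. For type II, $Ax^\dagger=(\lambda/4)x^\dagger$.*

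*Proof* In this proof $C$ depends only on $R$ and $t^\dagger$. For type II we have $0\le c_j\le a_j/(t^\dagger a_{j-1})$. Hence $c_0\le C\varepsilon$, and (5.3) gives
$$|\varphi''[\xi,\zeta]|\le C\varepsilon\big(\|\xi\|\|S\zeta\|+\|S\xi\|\|\zeta\|\big). \tag{5.4}$$
If $K_1=0$, then $c_j\le C\varepsilon\sigma_j\le C\varepsilon\sigma_{j-1}$ for $j\ge1$, and the second term in (5.4) can be omitted. For type I the left side vanishes.

It follows that $\|\Phi'(x)-I\|\le C\varepsilon$ on $B_R(x^\dagger)$, and that $\Phi$ maps this ball into a ball of radius $C$ about the origin. Let $\Sigma=1\oplus S$. We have
$$(H'(s,\xi)-\Sigma)(r,\zeta)=\big(0,\ p'r\,(\sigma_0a_0v_0-G(\xi))-2p(s)G[\xi,\zeta]\big).$$
By (5.2), for $u$ and $\tilde u$ in the latter ball,
$$\|(H'(u)-\Sigma)w\|\le C\varepsilon\|\Sigma w\|,\qquad\|(H'(u)-H'(\tilde u))w\|\le C\varepsilon\|u-\tilde u\|\|\Sigma w\|. \tag{5.5}$$
Let $\pi$ be the projection of $X$ onto $Z$. For small $\varepsilon$ and $z\in B_R(x^\dagger)$ we obtain
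$$\tfrac14\|S\pi w\|\le\tfrac14\|\Sigma\Phi'(z)w\|\le\|F'(z)w\|\le\tfrac34\|\Sigma\Phi'(z)w\|. \tag{5.6}$$
In particular, $T$ is compact, and $\|T\|\le1$ for small $\varepsilon$. By the chain rule,
$$2(F'(x)-F'(z))w=\big(H'(\Phi(x))-H'(\Phi(z))\big)\Phi'(z)w+\varphi''[\pi(x-z),\pi w]\,H'(\Phi(x))(1,0).$$
Now (5.4)–(5.6) give (1.4) with constants $C\varepsilon$, and without its second term if $K_1=0$. So (1.4) holds with the prescribed constants when $\varepsilon$ is small.

The map $\Phi$ is bijective. The value $H(s,\xi)$ determines first $s$, and then successively the components of $\xi$ in $Z_0,Z_1,\dots$. Hence $F$ is injective.

For type II, the definition of $c_j$ gives $c_ja_{j-1}+c_{j+1}a_{j+1}=a_j/t^\dagger$ for $j\ge0$. This says that $\nabla\varphi(\xi^\dagger)=\xi^\dagger/t^\dagger$. Consequently
$$T^*(1,0)=\frac{x^\dagger}{2t^\dagger},\qquad\Phi'(x^\dagger)x^\dagger=(\lambda t^\dagger,\xi^\dagger).$$
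Using $p'\lambda t^\dagger=-1$ and (5.2), we find
$$2Tx^\dagger=\big(\lambda t^\dagger,\ S\xi^\dagger-(\sigma_0a_0v_0-G(\xi^\dagger))-2G(\xi^\dagger)\big)=(\lambda t^\dagger,0).$$
Therefore $Ax^\dagger=(\lambda/4)x^\dagger$. ∎

Thus the solution of a problem of type II is a singular vector of $T$, and it satisfies source conditions of all orders. Nevertheless, an algorithm can be forced to discover the vectors $v_j$ one at a time.

**Lemma 5.2** *Fix the type, $t^\dagger$ and the sequences $(a_j)$, $(\sigma_j)$. For every algorithm and every $\delta$, the vectors $v_1,v_2,\dots$ can be chosen with the following property. If the algorithm, run with $y^\delta=y$, stops after $n$ evaluations, then its output is orthogonal to $v_{n+1}$.*

*Proof* Let $F_i$ be obtained from $F$ by deleting the terms with $j>i$ from the sums defining $G$ and $\varphi$, with $p$ unchanged. It involves only $v_0,\dots,v_i$. If $z$ is orthogonal to all $v_j$ with $j\ge i$, then the deleted terms vanish at $z$ together with their first derivatives. In that case $F(z)=F_i(z)$ and $F'(z)=F_i'(z)$.

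Run the algorithm, whose input does not depend on $v_1,v_2,\dots$. When it asks for $z_i$, choose $v_i\in Z_i$ orthogonal to $z_1,\dots,z_i$. This is possible because $\dim Z_i=i+1$. Answer with $(F_i(z_i),F_i'(z_i))$. If the algorithm stops after $n$ evaluations with output $z_{n+1}$, choose all $v_j$ with $j>n$ orthogonal to $z_1,\dots,z_{n+1}$. Whether or not it stops, every answer is correct for the resulting $F$. ∎

**Theorem 5.3** *Let $K_0,R,M>0$ and $K_1\ge0$.*

*(i) Fix $\tau>1$. Suppose that a deterministic algorithm returns a point $x$ with $\|F(x)-y^\delta\|\le\tau\delta$ for every problem in $\mathcal P_0$ and all data satisfying (1.2). Then, as $\delta\to0$, its worst case number of evaluations is at least*
$$(2-o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)} .$$

*(ii) Let $\nu>0$ and let $q$ be given by (1.12). There is $c>0$, depending only on the class, such that every deterministic algorithm using at most $n$ evaluations has error at least $\exp(-cq^n)$ on some problem in $\mathcal P_\nu$ with $y^\delta=y$. Hence an error bound $O(\delta^\beta)$ that is uniform on $\mathcal P_\nu$, for any fixed $\beta>0$, requires in the worst case at least*
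$$\frac{\log\log(1/\delta)}{\log q}-O(1)$$
*evaluations.*

*Proof* (i) We use type I with $\varepsilon\le\min\{1,\varepsilon_0,M\}$ and
$$a_j=\frac{\varepsilon}{2\sqrt{j+2}\,\log(j+2)},\qquad\sigma_0=1,\qquad\sigma_j=\varepsilon\sigma_{j-1}a_{j-1}.$$
Then (5.1) holds, and the problem belongs to $\mathcal P_0$ by Lemma 5.1. Choose the $v_j$ by Lemma 5.2, and let $x=(t,\xi)$ be the output, obtained after $n$ evaluations.

Put $s_j=\xi_j/a_j$ and $\theta=2\|F(x)-y\|/(\sigma_{n+1}a_{n+1})$. The components of $F(x)-y$ along $v_0,\dots,v_{n+1}$ show that $|s_0-1|\le\theta$ and $|s_j-s_{j-1}^2|\le\theta$ for $1\le j\le n+1$. Since $1-s^2\le2(1-s)$ for all real $s$,
$$1-s_j\le2(1-s_{j-1})+\theta .$$
But $s_{n+1}=0$, so $1\le2^{n+2}\theta$. Therefore
$$\tau\delta\ge\|F(x)-y\|\ge2^{-n-3}\sigma_{n+1}a_{n+1}=\exp\big(-(\tfrac12+o(1))\,n\log n\big),$$
where $o(1)$ refers to $n\to\infty$. This proves (i).

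(ii) Put $\mu=q-1$, $b_j=b^{q^j}$ and
$$a_j=2\varepsilon^{-1}b_j^{\mu},\qquad\sigma_j=\Lambda2^jb_j^{1-\mu}.$$
We choose first $\varepsilon$ small, then $\Lambda\ge1/\varepsilon$ large, and finally $b\in(0,1)$ small. The last condition in (5.1) holds with equality. For small $b$, both sequences decrease to zero and the other conditions in (5.1) hold.

*Case $q=q_*$.* We use type II with $t^\dagger=\min\{1,4^{-\nu}M/2\}$ and $\varepsilon\le\min\{\varepsilon_0,t^\dagger\}$. We have
$$\frac{a_j}{\sigma_{j-1}a_{j-1}}=\frac{b_{j-1}^{\mu q-1}}{\Lambda2^{j-1}},\qquad\frac{a_j}{\sigma_ja_{j-1}}=\frac{b_{j-1}^{2\mu^2-1}}{\Lambda2^j}.$$
If $K_1>0$ then $\mu q=1$, and if $K_1=0$ then $2\mu^2=1$. So (5.3) holds. By Lemma 5.1, (1.10) holds with $\omega=-(4/\lambda)^\nu x^\dagger$, whose norm is at most $4^\nu(t^\dagger+\varepsilon)\le M$.

*Case $q<q_*$.* Here $2\nu(1-\mu)=\mu$ and $\mu<1/\sqrt2$, so $\nu<3/2$. We use type I with $\varepsilon\le\min\{1,\varepsilon_0\}$. The subspace $Z$ reduces $T$, and on $Z$
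$$T=\tfrac12S(I-J),\qquad J\zeta=\sum_{j\ge1}\frac{2a_j}{a_{j-1}}\zeta_{j-1}v_j .$$
For small $b$ we have $a_j\le a_{j-1}/4$. Then $\|J^*\|\le1/2$, and $\|S^iJ\zeta\|\le\frac12\|S^i\zeta\|$ for all $i\ge0$. Since $A=\frac14(I-J^*)S^2(I-J)$ on $Z$, we get
$$\|A\zeta\|\ge4^{-2}\|S^2\zeta\| .$$
If $\nu>1$, then $\mu>1/2$, and for small $b$
$$\frac{2a_j\sigma_{j-1}}{a_{j-1}\sigma_j}=b_{j-1}^{\mu(2\mu-1)}\le\frac12 .$$
In this case $\|SJ^*\zeta\|\le\frac12\|S\zeta\|$ as well, and so
$$\|A^{3/2}\zeta\|=\|TA\zeta\|\ge4^{-3}\|S^3\zeta\| .$$

We now use the Heinz inequality. It states that if $U,V$ are bounded nonnegative self-adjoint operators with $\|U\zeta\|\le\|V\zeta\|$ for all $\zeta$, then $\|U^r\zeta\|\le\|V^r\zeta\|$ for $0<r\le1$. Applied to the first bound for $\nu\le1$ and to the second for $\nu>1$, it gives $\|S^{2\nu}\zeta\|\le4^{2\nu}\|A^\nu\zeta\|$. Hence
$$|\langle\xi^\dagger,\zeta\rangle|\le4^{2\nu}\Big(\sum_{j\ge0}a_j^2\sigma_j^{-4\nu}\Big)^{1/2}\|A^\nu\zeta\|,\qquad\zeta\in Z.$$
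Since $a_j\sigma_j^{-2\nu}=2\varepsilon^{-1}(\Lambda2^j)^{-2\nu}$, the constant on the right is at most $M$ for large $\Lambda$, independently of $b$. The Riesz representation theorem now gives (1.10).

In both cases the problem belongs to $\mathcal P_\nu$ for every choice of the $v_j$. By Lemma 5.2 and the monotonicity of $(a_j)$, there is a choice for which the error is at least $a_{n+1}\ge b^{\mu q^{n+1}}$. This proves (ii) with $c=\mu q\log(1/b)$. ∎

If $L\ge\max\{C_1K,1/R\}$ and $LM\le\eta$, then (1.8) holds on all of $\mathcal P_\nu$. For these classes, Theorem 5.3 matches Theorem 3.1 and, when $m\ge2\nu$, Theorem 4.2.

**Remark 5.4** The factor $\|x-z\|$ in (1.5) cannot be dropped. Suppose that $c\|x-z\|$ is replaced by a fixed constant, however small, as in the usual tangential cone condition. Then of order $\log(1/\delta)$ evaluations are necessary for an error $O(\delta^\beta)$, for every $\nu>0$.

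To see this, take $\chi\in C^1(\mathbb R)$ with $\chi(0)=\chi'(0)=\chi'(1)=0$, $\chi(1)=1$ and $|\chi'|\le2$. For $0<\varepsilon<1/2$ let $\sigma_j=\varepsilon^j$ and $a_j=\frac12M\varepsilon^{(2\nu+1)j}$, and define on $Z$
$$F(\xi)=S\xi-\sum_{j\ge1}\sigma_ja_j\,\chi(\xi_{j-1}/a_{j-1})\,v_j .$$
Then $\|(F'(\xi)-S)w\|\le2\varepsilon\|Sw\|$, so the tangential cone condition holds with constant $4\varepsilon/(1-2\varepsilon)$. Moreover $F'(\xi^\dagger)=S$, and (1.10) holds. The proof of Lemma 5.2 applies unchanged and gives an error of at least $a_{n+1}$ after $n$ evaluations.

## 6. An example

Let $\Omega$ be a smooth bounded domain in $\mathbb R^2$ or $\mathbb R^3$, and let $f\in L^2(\Omega)$. We wish to recover the coefficient $a$ in
$$-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{6.1}$$
from $L^2$ data for $u$. Take $X=H^2(\Omega)$, $Y=L^2(\Omega)$ and $F(a)=u(a)$, and let $a^\dagger\in H^2(\Omega)$ have a positive lower bound. Condition (1.4) holds near $a^\dagger$ by [9, Section 5]. After scaling $Y$, Theorem 3.1 therefore applies for sufficiently large $L$ and every initial guess $a_0$ close enough to $a^\dagger$.

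Under a positivity assumption, an arbitrarily small amount of extra smoothness gives a doubly logarithmic count. Write $u=u(a^\dagger)$ and assume
$$\operatorname*{ess\,inf}_\Omega\big(a^\dagger|\nabla u|^2+fu\big)>0,\qquad e_0=a_0-a^\dagger\in H^{2+s}(\Omega)\ \text{ for some }0<s<\tfrac12. \tag{6.2}$$
By the maximum principle and Hopf's lemma, the first condition holds if $f$ and $\nabla a^\dagger$ are Hölder continuous on $\overline\Omega$ and $f>0$.

For $h\in H^2(\Omega)$, the function $w=Th\in H_0^1(\Omega)$ solves $-\operatorname{div}(a^\dagger\nabla w)=\operatorname{div}(h\nabla u)$. Following [4], we test this equation with $\psi u$, where $\psi=h/a^\dagger$. Since $u\in H^2(\Omega)$ and $H^2(\Omega)$ is an algebra, $\psi u$ belongs to $H^2\cap H^1_0$ and $\|\psi u\|_{H^2}\le C\|h\|_{H^2}$. Testing also (6.1) with $\psi^2u$, we obtain
$$\frac12\int_\Omega\psi^2\big(a^\dagger|\nabla u|^2+fu\big)\,dx=\int_\Omega h\nabla u\cdot\nabla(\psi u)\,dx=\int_\Omega w\operatorname{div}\big(a^\dagger\nabla(\psi u)\big)\,dx .$$
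Hence $\|h\|_{L^2}^2\le C\|Th\|_{L^2}\|h\|_{H^2}$.

Since $H^s(\Omega)=H_0^s(\Omega)$ for $s<1/2$, duality and interpolation give
$$|\langle e_0,h\rangle_{H^2}|\le C\|e_0\|_{H^{2+s}}\|h\|_{H^{2-s}}\le C\|e_0\|_{H^{2+s}}\|Th\|_{L^2}^{s/4}\|h\|_{H^2}^{1-s/4}.$$
Take $h=(I-P_t)e_0$, with $P_t$ as in the proof of Lemma 4.1. Then $\|Th\|_{L^2}\le t\|h\|_{H^2}$, and so
$$\|(I-P_t)e_0\|_{H^2}\le C\|e_0\|_{H^{2+s}}\,t^{s/4},\qquad t>0 .$$
Summing over dyadic values of $t$ shows that (1.10) holds, with some $M$, for every $0<\nu<s/8$.

Thus, under (6.2) and (1.8), Theorem 4.2 applies with $m=1$. The Euler scheme for (1.3) with the rule (1.7) recovers $a^\dagger$ with an $H^2$ error $O(\delta^{2\nu/(2\nu+1)})$ for every $0<\nu<s/8$, and it linearizes (6.1) only $O(\log\log(1/\delta))$ times.

## References

[1] Y. Arjevani, O. Shamir and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program. 178 (2019), pp. 327–360.

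[2] A.B. Bakushinskii, *The problem of the convergence of the iteratively regularized Gauss–Newton method*, Comput. Math. Math. Phys. 32 (1992), pp. 1353–1359.

[3] B. Blaschke, A. Neubauer and O. Scherzer, *On convergence rates for the iteratively regularized Gauss–Newton method*, IMA J. Numer. Anal. 17 (1997), pp. 421–436.

[4] A. Bonito, A. Cohen, R. DeVore, G. Petrova and G. Welper, *Diffusion coefficients estimation for elliptic partial differential equations*, SIAM J. Math. Anal. 49 (2017), pp. 1570–1592.

[5] C. Davis and W.M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. 7 (1970), pp. 1–46.

[6] R.S. Dembo, S.C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal. 19 (1982), pp. 400–408.

[7] M. Hanke, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems 13 (1997), pp. 79–95.

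[8] A. Ishida, S. Nagayasu and G. Nakamura, *Convergence analysis of Levenberg–Marquardt method for inverse problem with Hölder stability estimate*, arXiv:2501.08932.

[9] Q. Jin, *Solving nonlinear inverse problems by evolution equations based on Gauss–Newton methods*, Appl. Anal. (2011), DOI: 10.1080/00036811.2011.629607.

[10] Q. Jin, *On the order optimality of the regularization via inexact Newton iterations*, Numer. Math. 121 (2012), pp. 237–260.

[11] Q. Jin and U. Tautenhahn, *On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems*, Numer. Math. 111 (2009), pp. 509–558.

[12] B. Kaltenbacher, *A posteriori parameter choice strategies for some Newton type methods for the regularization of nonlinear ill-posed problems*, Numer. Math. 79 (1998), pp. 501–528.

[13] B. Kaltenbacher, A. Neubauer and O. Scherzer, *Iterative Regularization Methods for Nonlinear Ill-Posed Problems*, de Gruyter, Berlin, 2008.

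[14] B. Kaltenbacher and M.L. Previatti de Souza, *Convergence and adaptive discretization of the IRGNM Tikhonov and the IRGNM Ivanov method under a tangential cone condition in Banach space*, Numer. Math. 140 (2018), pp. 449–478.

[15] J. Moser, *A rapidly convergent iteration method and non-linear partial differential equations. I*, Ann. Scuola Norm. Sup. Pisa 20 (1966), pp. 265–315.

[16] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] A. Rieder, *On the regularization of nonlinear ill-posed problems via inexact Newton iterations*, Inverse Problems 15 (1999), pp. 309–327.

[18] A. Rodomanov and Yu. Nesterov, *Rates of superlinear convergence for classical quasi-Newton methods*, Math. Program. 194 (2022), pp. 159–190.

[19] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Computing Suppl. 15 (2001), pp. 239–249.

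[20] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355.
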